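# Weighted weak duality implies converse duality for Mangasarian's second order dual of convex programs with polyhedral cones

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the Mangasarian type second order dual of a multiobjective program with cone constraints. For convex $C^2$ data and polyhedral cones, we prove that the weighted dual value is never smaller than the weighted primal value, unless both problems are infeasible. If the dual value is finite, some primal feasible point does at least as well. For a feasible problem of this kind, weighted weak duality alone therefore excludes a duality gap. If the dual is also feasible, it gives efficient solutions and a closed upper image. No constraint qualification, Hessian condition or dual optimal solution is needed, and polyhedrality cannot be dropped. Without convexity, we prove the same inequality and attainment for unconstrained problems with $C^2$ objectives that are semialgebraic or, more generally, definable. For feasible problems with quadratic data and polyhedral cones, we prove the inequality when the optimal value is stable under relaxation of the constraints.

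**Keywords** multiobjective programming, cone constraints, second order duality, converse duality, Farkas lemma

**MSC(2020)** 90C25, 90C26, 90C29, 90C46

## 1 Introduction

A duality theory for a nonlinear program usually consists of three theorems. The weak theorem compares feasible values, the strong theorem shows that the comparison is sharp, and the converse theorem produces primal solutions from dual information. Each is normally proved under its own assumptions.

Mangasarian [12] and Mond [14] introduced second order duals in the hope of obtaining tighter bounds. For cone constraints, Yang et al. [20] gave second order versions of the four models of Chandra and Abha [6]. Converse theorems were proved by Yang et al. [19] in the first order case and by Ahmad and Agarwal [2] in the second order case. Tang, Yan and Yang [16] treated several objectives. See [7] for more recent work, and Zălinescu [21] for an analysis of the generalized convexity notions used to obtain weak duality.

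Tang, Yan and Yang regard converse duality as the hardest part of the theory. Their converse theorems start from a dual efficient solution. In addition to the hypotheses of weak duality, they require a nonsingular Hessian and further conditions that force the second order variable to vanish. Their strong duality theorem requires a primal solution and a constraint qualification. This raises the question of how much already follows from weak duality.

For first order duals, very little follows. Every smooth convex program satisfies weak duality, yet it may have a duality gap or no solution. These defects are known to be absent for special classes, such as convex quadratic programs [11, 17] and convex polynomial programs [3].

We show that the Mangasarian type model of [16] behaves differently. Let $P(\lambda)$ and $D(\lambda)$ be the primal and dual values for a positive weight vector $\lambda$. For *all* convex $C^2$ data and polyhedral cones, we prove that

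$$P(\lambda)\le D(\lambda),$$

unless both problems are infeasible. If $D(\lambda)$ is finite, there is a feasible $x$ with $\lambda^Tf(x)\le D(\lambda)$. The weak duality proof in [16] establishes the opposite inequality. For a feasible problem in this class, any hypothesis that yields that inequality therefore also yields equality of values, and a primal solution whenever the dual is feasible. To our knowledge, no earlier result derives these conclusions from second order weak duality alone.

The main tool is a Farkas type theorem for smooth convex inequalities that needs no constraint qualification. We also obtain versions of the inequality for two nonconvex classes: unconstrained definable problems, and quadratic problems with any number of constraints.

## 2 Preliminaries

For vectors, $\leqq$ and $<$ are understood componentwise. We put $e=(1,\dots,1)^T$ and $\Lambda=\{\lambda\in\mathbb R^k:\lambda>0,\ \lambda^Te=1\}$. The polar of a cone $C$ is $C^*=\{z:z^Tx\le0\text{ for all }x\in C\}$.

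Let $f:\mathbb R^n\to\mathbb R^k$ and $g:\mathbb R^n\to\mathbb R^m$ be of class $C^2$, and let $C_1\subseteq\mathbb R^n$ and $C_2\subseteq\mathbb R^m$ be closed convex cones. The primal problem is

$$\text{(MOP)}\qquad \min\ f(x)\quad\text{s.t.}\quad g(x)\in C_2^*,\quad x\in C_1 .$$

Its feasible set is $S$. A point $\bar x\in S$ is *efficient* if no $x\in S$ satisfies $f(x)\leqq f(\bar x)$ and $f(x)\ne f(\bar x)$.

Write $L=\lambda^Tf+y^Tg$. The dual, called $(\mathrm{ND}')_1$ in [16], is

$$
\begin{aligned}
\text{(ND)}\qquad \max\ \ &\Phi(u,y,\lambda,p)=f(u)+\Big\{y^Tg(u)-\tfrac12p^T\nabla^2L(u)p-u^T[\nabla L(u)+\nabla^2L(u)p]\Big\}e\\
\text{s.t.}\ \ &-[\nabla L(u)+\nabla^2L(u)p]\in C_1^*,\quad y\in C_2,\quad\lambda\in\Lambda .
\end{aligned}
$$

For $\lambda\in\Lambda$, define

$$P(\lambda)=\inf_{x\in S}\lambda^Tf(x),\qquad D(\lambda)=\sup_{u,y,p}\{\lambda^T\Phi(u,y,\lambda,p):(u,y,\lambda,p)\text{ is feasible for (ND)}\},$$

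with $\inf\emptyset=+\infty$ and $\sup\emptyset=-\infty$.

**Definition 2.1.** *Weighted weak duality* is the condition

$$D(\lambda)\le P(\lambda)\quad\text{for all }\lambda\in\Lambda. \tag{W}$$

For $k=1$ this is ordinary weak duality. For general $k$, it is what the proof of [16, Theorem 3.1] establishes when the hypothesis of that theorem holds at all feasible points.

**Definition 2.2.** A *Newton pair* of a $C^2$ function $h$ is a pair $(u,p)$ with $\nabla h(u)+\nabla^2h(u)p=0$. Its *value* is $h(u)-\frac12p^T\nabla^2h(u)p$. We denote the supremum of these values by $N(h)$.

The value of a Newton pair is the critical value of the Taylor polynomial

$$T_uh(p)=h(u)+\nabla h(u)^Tp+\tfrac12p^T\nabla^2h(u)p .$$

For convex $h$, a Newton pair exists at $u$ exactly when $T_uh$ is bounded below, that is, when $\nabla h(u)\perp\ker\nabla^2h(u)$. Its value is then $\min T_uh$.

Suppose that the cones are polyhedral. Choose finitely many generators $y^j$ of $C_2$ and $v^j$ of $C_1^*$, and list the functions $(y^j)^Tg(x)$ and $(v^j)^Tx$ as $G=(G_1,\dots,G_q)$. Then $S=\{x:G(x)\leqq0\}$.

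Put $v=-[\nabla L(u)+\nabla^2L(u)p]$ in (ND). Then $(u,p)$ is a Newton pair of $L(x)+v^Tx$ with value $\lambda^T\Phi$. Hence

$$D(\lambda)=\sup_{\mu\geqq0}N(\lambda^Tf+\mu^TG). \tag{2.1}$$

Our assumption in Subsections 3.2 and 3.3 is the following.

**(H)** The cones $C_1$ and $C_2$ are polyhedral, and the functions $f_i$ and $y^Tg$, $y\in C_2$, are convex.

**Lemma 2.3.** *Let $h$ be a convex $C^2$ function on $\mathbb R^n$.*

(i) *If $h$ is affine on one line with direction $w$, then $\nabla h(x)^Tw$ does not depend on $x$.*

(ii) *If $h$ is affine on no line, then $h(x)-s^Tx$ is coercive for all $s$ in a nonempty open set, and $\nabla^2h$ is positive definite at some point.*

*Proof.* (i) Subtract from $h$ its tangent plane at $x$. The difference is nonnegative and is affine on the given line, so it is constant there.

(ii) The set of $s$ for which $h(x)-s^Tx$ is bounded below is convex and contains all gradients of $h$. If it lay in a hyperplane with normal $w$, then $h$ would be affine in the direction $w$. So it has interior points. For each interior point $s$, the function $h(x)-s^Tx$ is coercive. By Sard's theorem we may take $s$ to be a regular value of $\nabla h$. The Hessian at a minimizer of $h(x)-s^Tx$ is then positive definite. $\square$

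## 3 Main results

### 3.1 Solvability of convex systems

We begin with a single function.

**Lemma 3.1.** *Let $h\ge0$ be convex and $C^2$ on $\mathbb R^n$, and let $E=\{w:\nabla h(x)^Tw=0\text{ for all }x\}$. Suppose that $\min T_uh\le0$ whenever $\ker\nabla^2h(u)=E$. Then $Z=\{x:h(x)=0\}$ is a translate of $E$, and $\ker\nabla^2h(z)=E$ for all $z\in Z$.*

*Proof.* If $E=\mathbb R^n$, then $h$ is constant, and the hypothesis makes it zero. Otherwise we restrict $h$ to $E^\perp$ and so assume that $E=\{0\}$. Since $h\ge0$, Lemma 2.3(i) shows that $h$ is affine on no line. Let $\Sigma$ be the open set of Lemma 2.3(ii), with the origin removed.

Fix $s\in\Sigma$ and put

$$\psi(a)=\min\{h(x):s^Tx=a\}.$$

The minimum is attained. The function $\psi$ is convex and continuous, and $\psi(a)\to\infty$ as $a\to+\infty$.

We claim that $\sqrt\psi$ is concave on every interval where $\psi>0$. Otherwise there is an interval $[a_1,a_2]\subseteq\{\psi>0\}$ on which $\sqrt\psi$ falls below its chord $\alpha a+\beta$ at some point. Put $\rho=\sqrt h$, and consider

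$$\rho(x)-\alpha s^Tx-\beta$$

on the slab $a_1\le s^Tx\le a_2$. This function is $C^2$, is nonnegative on the boundary, tends to $+\infty$ at infinity, and is negative somewhere. After subtracting $\sigma^Tx$ with $\sigma$ small, it still has an interior local minimizer $u$.

By Sard's theorem, choose $\sigma$ so that $\alpha s+\sigma$ is a regular value of $\nabla\rho$ on $\{h>0\}$. Then $\nabla^2\rho(u)$ is positive definite. The identity

$$T_uh(p)=\big(\rho(u)+\nabla\rho(u)^Tp\big)^2+\rho(u)\,p^T\nabla^2\rho(u)p$$

shows that $\nabla^2h(u)$ is positive definite and $\min T_uh>0$. This contradicts the hypothesis and proves the claim.

A positive concave function on $\mathbb R$ is constant, so $\psi$ has a zero. Let $a_0$ be the largest zero, and choose $z\in Z$ with $s^Tz=a_0$. If $s^Tw=1$, concavity gives

$$h(z+\tau w)\ge\psi(a_0+\tau)\ge\tau^2\psi(a_0+1),\qquad0\le\tau\le1 .$$

Since $h(z)=0$ and $\nabla h(z)=0$, we get $w^T\nabla^2h(z)w>0$. Thus

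$$\ker\nabla^2h(z)\subseteq s^\perp. \tag{3.1}$$

The gradient of $h$ vanishes on the convex set $Z$. Hence $\ker\nabla^2h(z)$ contains $Z-z$, and therefore $Z-Z$. By (3.1), the set $Z-Z$ is orthogonal to every $s\in\Sigma$. So $Z$ is a single point. Now (3.1) holds at that point for every $s\in\Sigma$, and the kernel is trivial. $\square$

For a system $G=(G_1,\dots,G_q)$ of convex $C^2$ functions, let $A$ be the subspace of directions along which every $G_j$ is affine. For $w\in A$, write $G(x+\tau w)=G(x)+\tau\gamma(w)$. The map $\gamma:A\to\mathbb R^q$ is linear.

We call the system *balanced* if $\gamma(w)\leqq0$ implies $\gamma(w)=0$. By Lemma 2.3(i), the restriction of a balanced system to an affine subspace is balanced.

**Lemma 3.2.** *Let $G$ be a balanced system of convex $C^2$ functions on $\mathbb R^n$. If $N(\mu^TG)\le0$ for all $\mu>0$, then $G(x)\leqq0$ has a solution.*

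*Proof.* We use induction on $n+q$. The cases $n=0$ and $q=0$ are immediate. We may assume that $G(x)<0$ has no solution. By separation, there is then a nonzero $\eta\geqq0$ such that

$$h:=\eta^TG\ge0\quad\text{on }\mathbb R^n .$$

Define $E$ as in Lemma 3.1.

We first verify the hypothesis of that lemma. Since the system is balanced, Stiemke's theorem gives $\mu^0>0$ orthogonal to $\gamma(A)$. Put $\varphi=(\mu^0)^TG$. Then $\nabla\varphi\perp A$ everywhere.

Let $\ker\nabla^2h(u_0)=E$, and let $E'$ be a complement of $A\cap E$ in $E$. If $\varphi$ is affine on a line, then so is every $G_j$. Hence $\varphi$ is affine on no line in $u_0+E'$. By Lemma 2.3(ii), there is $u\in u_0+E'$ at which $\nabla^2\varphi$ is positive definite on $E'$. (If $E'=\{0\}$, take $u=u_0$.)

We have $T_uh=T_{u_0}h$. The kernel of $\nabla^2(h+\varphi)(u)$ lies in $A\cap E$, which is orthogonal to both $\nabla h$ and $\nabla\varphi$. So $T_u(h+\varphi)$ is bounded below. For $0<\varepsilon<1$, the function $h+\varepsilon\varphi$ has strictly positive multipliers. Therefore

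$$0\ge\min T_u(h+\varepsilon\varphi)\ge(1-\varepsilon)\min T_uh+\varepsilon\min T_u(h+\varphi).$$

Letting $\varepsilon\to0$ gives $\min T_{u_0}h\le0$. Thus Lemma 3.1 applies to $h$. There are three cases.

*Case 1: $E\ne\mathbb R^n$.* We show that the restriction of $G$ to the affine subspace $Z=\{h=0\}$ satisfies the hypothesis. Let $\mu>0$, and suppose that $\mu^TG|_Z$ has a Newton pair at $z\in Z$ with value $c$. Then $T_z(\mu^TG)$ attains the minimum $c$ on $E$. Its gradient $b$ at a minimizer lies in $E^\perp$, so

$$T_z(\mu^TG)(p)\ge c+b^Tp\quad\text{for all }p\in\mathbb R^n .$$

Moreover, $T_zh(p)=\frac12p^T\nabla^2h(z)p$, and this form has kernel $E$. Hence there is a constant $K$ such that, for all $M>0$,

$$T_z\big((\mu+M\eta)^TG\big)\ge c-K/M .$$

It follows that $c-K/M\le N((\mu+M\eta)^TG)\le0$, and so $c\le0$. Induction gives a solution in $Z$.

In the remaining cases $E=\mathbb R^n$, so $h\equiv0$. Then $G_i$ is affine for every $i\in I=\{i:\eta_i>0\}$.

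*Case 2: $h\equiv0$, and some $G_i$ with $i\in I$ is not constant.* Restrict $G$ to the hyperplane $\{G_i=0\}$. A Newton pair of the restriction of $\mu^TG$, where $\mu>0$, is a Newton pair of $\mu^TG+\beta G_i$ for some $\beta\in\mathbb R$, with the same value. Adding $M\eta^TG\equiv0$ with $M$ large makes all multipliers positive. So this value is nonpositive, and induction applies.

*Case 3: $h\equiv0$, and all $G_i$ with $i\in I$ are constant.* The first part of the proof shows that $\varphi$ has a Newton pair. If one of the constants $G_i$ were positive, then $N(\varphi+MG_i)>0$ for large $M$. So they are all nonpositive. Since $\eta^TG\equiv0$, they are all zero. We delete them and apply induction. $\square$

**Theorem 3.3** (Second order Farkas lemma). *Let $F=(F_1,\dots,F_k)$ and $G=(G_1,\dots,G_q)$ have convex $C^2$ components on $\mathbb R^n$, and suppose that*

$$N(\lambda^TF+\mu^TG)\le0\quad\text{for all }\lambda>0,\ \mu\geqq0 .$$

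*Assume also that either*

(a) *one of these combinations has a Newton pair, or*

(b) *$k=1$ and $G(x)\leqq0$ has a solution.*

*Then the system $F(x)\leqq0$, $G(x)\leqq0$ has a solution.*

*Proof.* We use induction on $q$. If $(F,G)$ is balanced, apply Lemma 3.2. Otherwise there is a direction $w$ along which all components are affine with nonpositive slopes, not all zero.

In case (a), multiply the Newton equation by $w$. This shows that the weighted sum of the slopes vanishes. So every $F_i$ has slope zero, and $\mu_j=0$ whenever $G_j$ has negative slope.

If some $G_j$ has negative slope, delete it. The hypotheses persist in both cases, so the smaller system has a solution $x$. Then $x+\tau w$ solves the whole system for large $\tau$.

If no $G_j$ has negative slope, we are in case (b) and $F_1$ has negative slope. Starting from a solution of $G(x)\leqq0$, we again move along $w$. $\square$

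**Remark 3.4.** The successive restrictions in Lemma 3.2 follow the pattern of facial reduction [4]. Lemma 3.1 is what makes them possible here. It shows that each zero set is affine and that the growth away from it is quadratic.

Continuity of the Hessian matters. The squared distance to a disc has only zero Newton values at the points where it is twice differentiable, but its zero set is not affine.

### 3.2 Strong duality

**Theorem 3.5** (Strong duality for (MOP) and (ND)). *Assume* (H). *Let $\lambda\in\Lambda$, and suppose that $S\ne\emptyset$ or $D(\lambda)>-\infty$. Then*

$$P(\lambda)\le D(\lambda).$$

*If $D(\lambda)$ is finite, there is $x\in S$ with $\lambda^Tf(x)\le D(\lambda)$. If* (W) *holds, then $P(\lambda)=D(\lambda)$.*

*Proof.* There is nothing to prove if $D(\lambda)=+\infty$. Otherwise let $c\ge D(\lambda)$ be real, and put $F=\lambda^Tf-c$. By (2.1) and positive homogeneity of $N$, we have $N(\alpha F+\mu^TG)\le0$ for all $\alpha>0$ and $\mu\geqq0$. Theorem 3.3 gives $x\in S$ with $\lambda^Tf(x)\le c$. All the assertions follow. $\square$

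**Remark 3.6.** Theorem 3.5 gives a precise meaning to the tightness of the second order dual. Under its assumptions, the dual value can differ from the primal value only by exceeding it. If the primal is infeasible and the dual is feasible for the weight $\lambda$, then $D(\lambda)=+\infty$, as in linear programming.

The theorem asserts equality of values under (W), but not dual attainment. For example, consider

$$\min\ \sqrt{1+x_1^2}+x_2\quad\text{s.t.}\quad x_2^2\le0 .$$

With $r=\sqrt{1+u_1^2}$, the dual values are

$$r-\tfrac12r(r^2-1)-\frac1{4y},\qquad r\ge1,\ y>0 .$$

They are all below $P=1$, and their supremum is $1$. There is no Karush–Kuhn–Tucker multiplier and no dual solution, so neither the strong nor the converse theorem of [16] for this model applies.

### 3.3 Converse duality

**Theorem 3.7** (Converse duality for (MOP) and (ND)). *Assume* (H), (W) *and $S\neq\emptyset$. Let $(\bar u,\bar y,\bar\lambda,\bar p)$ be any feasible point of* (ND).

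(i) *There is an efficient solution $\bar x$ of* (MOP) *with $\bar\lambda^Tf(\bar x)=D(\bar\lambda)$. In particular, if the given point maximizes $\bar\lambda^T\Phi$ among the dual feasible points with weight $\bar\lambda$, then*

$$\bar\lambda^Tf(\bar x)=\bar\lambda^T\Phi(\bar u,\bar y,\bar\lambda,\bar p).$$

(ii) *The upper image of* (MOP) *is closed and is determined by the dual:*

$$f(S)+\mathbb R^k_+=\{z:\lambda^Tz\ge\lambda^T\Phi(u,y,\lambda,p)\text{ for all feasible }(u,y,\lambda,p)\}.$$

(iii) *For every $x\in S$ there is an efficient solution $x'$ with $f(x')\leqq f(x)$.*

*Proof.* (i) We have $-\infty<D(\bar\lambda)\le P(\bar\lambda)<\infty$. Theorem 3.5 gives $\bar x\in S$ with $\bar\lambda^Tf(\bar x)=D(\bar\lambda)=P(\bar\lambda)$. This point is efficient because $\bar\lambda>0$.

(ii) The inclusion $\subseteq$ follows from (W). Let $z$ belong to the right side, and put $F=f-z$. By (2.1), the hypotheses of Theorem 3.3 hold, with alternative (a) supplied by the given dual point. Hence $f(x)\leqq z$ for some $x\in S$. The right side is an intersection of closed half-spaces, so it is closed.

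(iii) The set $\{z\in f(S)+\mathbb R_+^k:z\leqq f(x)\}$ is nonempty and closed. It is bounded because $\bar\lambda^Tz\ge P(\bar\lambda)$ on it. Let $z'$ minimize $\bar\lambda^Tz$ over this set. Any $x'\in S$ with $f(x')\leqq z'$ has the required properties. $\square$

**Remark 3.8.** (i) Theorem 3.7 uses none of the nonsingularity, definiteness or independence conditions of [2, 16, 19]. Those papers conclude that $\bar u$ itself solves the primal problem. That conclusion cannot follow from (W): for $\min x^2$, every pair $(u,-u)$ is dual optimal.

(ii) Convex quadratic data satisfy (W), since each Lagrangian equals its Taylor polynomial. Thus Theorems 3.5 and 3.7 contain the attainment and zero gap theorems for convex quadratically constrained programs [11, 17].

(iii) Polyhedrality cannot be dropped for any cone. By Mirkil's theorem [13], a nonpolyhedral closed convex cone $C$ has a linear image $\pi(C)$ that is not closed. Take $z\in\overline{\pi(C)}\setminus\pi(C)$, and minimize $\|\pi x-z\|^2$ over $C$. Here $C$ may serve as $C_1$, or as $C_2^*$ with $g(x)=x$. Condition (W) holds and both problems are feasible, but the primal has no solution.

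(iv) For $k\ge2$, condition (W) cannot be weakened to Pareto nondominance. Take $f(x)=(\exp x,0)$ without constraints. The second component of $\Phi$ is always negative, so $f(x)\leqq\Phi$ never holds. The dual is feasible, but there is no efficient solution.

### 3.4 Nonconvex problems

We first consider the unconstrained case $C_1=\mathbb R^n$, $g\equiv0$, in which the four models of [16] coincide.

Fix an o-minimal structure on the real field. "Definable" refers to this structure, and may be read as "semialgebraic" throughout. We use the following standard facts [8]:

- definable families of nonempty sets have definable selections;
- definable sets and maps are $C^1$ outside a subset of smaller dimension;
- the points where a definable $C^1$ map has rank less than $r$ have an image of dimension less than $r$;
- the members of a definable family of functions of one variable are piecewise continuous and monotone, with a uniformly bounded number of pieces.

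**Theorem 3.9** (Strong and converse duality for definable objectives). *If $h:\mathbb R^n\to\mathbb R$ is definable and $C^2$, and $N(h)\le0$, then $h(x)\le0$ for some $x$.*

*Consequently, an unconstrained problem with definable $C^2$ objectives satisfies $P(\lambda)\le D(\lambda)$ for all $\lambda\in\Lambda$. If* (W) *holds and $D(\lambda)>-\infty$, it has an efficient solution $\bar x$ with $\lambda^Tf(\bar x)=D(\lambda)$.*

*Proof.* The second part follows by applying the first to $\lambda^Tf-c$ for real $c\ge D(\lambda)$.

Suppose that $h>0$ everywhere. Then $h$ has no critical point $u$, since $(u,0)$ would be a Newton pair with positive value. Put

$$\rho=\sqrt h,\qquad\nu=\nabla h/\|\nabla h\|,\qquad\Sigma=\nu(\mathbb R^n),\qquad r=\dim\Sigma .$$

*Step 1: generic fibers of $\nu$.* Remove from $\Sigma$ a closed definable set of smaller dimension. We may arrange that $\Sigma$ is a $C^1$ manifold of dimension $r$ near each remaining point $s$, and that $\nu$ has rank $r$ on $\Gamma_s=\nu^{-1}(s)$. Call the remaining set $\Sigma_0$.

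For $s\in\Sigma_0$, the fiber $\Gamma_s$ is a closed $C^1$ submanifold of dimension $n-r$. At $u\in\Gamma_s$, write $H=\nabla^2h(u)$ and $t=\|\nabla h(u)\|$. The derivative of $\nu$ is $t^{-1}(I-ss^T)H$. So the tangent space of $\Gamma_s$ is

$$\{w:Hw\in\mathbb Rs\}.$$

Let $V_s$ be the span of $s$ and the tangent space of $\Sigma$ at $s$. It has dimension $r+1$ and contains the range of $H$. Thus $V_s^\perp\subseteq\ker H$ at every point of $\Gamma_s$.

Every constant vector field with values in $V_s^\perp$ is therefore tangent to the closed manifold $\Gamma_s$, and its flow preserves $\Gamma_s$. Hence

$$\Gamma_s=X_s+V_s^\perp,\qquad X_s=\Gamma_s\cap V_s,$$

where $X_s$ is a nonempty one-dimensional $C^1$ submanifold that is closed in $\mathbb R^n$.

*Step 2: compactness.* We claim that there is $s\in\Sigma_0$ for which all the closed sets

$$K_s(M)=\{u\in X_s:\ |s^Tu|\le M,\ \rho(u)\le M,\ \|\nabla\rho(u)\|\ge1/M\},\qquad M=1,2,\dots,$$

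are bounded. This is clear if $r=0$.

Let $r\ge1$, and suppose that the claim fails. For some $M$, the definable set of $s$ with $K_s(M)$ unbounded then has dimension $r$. So it contains the image of a closed cube $Q\subset\mathbb R^r$ under a definable $C^1$ chart $\xi\mapsto s(\xi)$.

Choose a definable map $u(R,\xi)\in K_{s(\xi)}(M)$ with $\|u(R,\xi)\|\ge R$ for $R\ge1$. Put $a=s^Tu$ and $b=\rho(u)$. Since $\nabla\rho(u)=\|\nabla\rho(u)\|s$, differentiation in $\xi$ gives, for each $R$ and almost every $\xi$,

$$\partial_ia=(\partial_is)^Tu+\frac{\partial_ib}{\|\nabla\rho(u)\|}.$$

The vectors $s,\partial_1s,\dots,\partial_rs$ form a basis of $V_s$ that depends continuously on $\xi\in Q$. As $u\in V_s$, there is a constant $c$, independent of $R$, such that

$$R\le\|u\|\le c\Big(M+\sum_i|\partial_ia|+M\sum_i|\partial_ib|\Big). \tag{3.2}$$

The functions $a$ and $b$ are bounded by $M$. On each coordinate line they have a uniformly bounded number of monotone pieces. Thus the integral over $Q$ of the right side of (3.2) is bounded independently of $R$. This is impossible, and the claim follows.

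*Step 3: following a curve.* Fix $s$ as in Step 2. At each $u\in X_s$ there is a vector $w$ such that

$$s^Tw=1,\qquad Hw=\kappa s,\qquad0\le\kappa\le\frac{t^2}{2h(u)}. \tag{3.3}$$

Indeed, if $s$ is not in the range of $H$, take a suitable $w\in\ker H$. Otherwise there is a Newton pair $(u,p)$, and $N(h)\le0$ gives

$$\delta:=p^THp=-t\,s^Tp\ge2h(u)>0 .$$

Then $w=-tp/\delta$ satisfies (3.3) with $\kappa=t^2/\delta$.

Projecting $w$ onto $V_s$ preserves (3.3) and gives a tangent vector to $X_s$. So $a=s^Tu$ is a local coordinate everywhere on $X_s$.

Start at a point $u_0\in X_s$, and continue the curve $u(a)$ backward over a maximal interval $(a_-,a_0]$. Along it, $dh/da=t$ and $dt/da=\kappa$. Therefore

$$\frac{d\rho}{da}=\|\nabla\rho\|,\qquad\frac{d^2\rho}{da^2}=\frac{2h\kappa-t^2}{4h^{3/2}}\le0 .$$

For $a\le a_0$ it follows that $\|\nabla\rho(u(a))\|\ge\|\nabla\rho(u_0)\|>0$ and

$$0<\rho(u(a))\le\rho(u_0)-(a_0-a)\|\nabla\rho(u_0)\| .$$

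Thus $a_-$ is finite, and the curve stays in one of the compact sets $K_s(M)$. It has a limit point in $X_s$ as $a\downarrow a_-$. Since $a$ is a local coordinate at that point, the curve extends beyond $a_-$. This contradicts maximality. $\square$

**Remark 3.10.** The curves $X_s$ are the Newton trajectories of Branin [5] and Smale [15]. Their relation to convexity is discussed in [9]. The generic bound on derivatives in Step 2 is of a kind familiar from stratification theory [10].

We next allow constraints and take all data to be quadratic. The incidence set in the following proof is a standard device in the topology of quadratic inequalities [1].

We use [18, Lemma 2.2], which states that a Serre microfibration with weakly contractible fibers is a Serre fibration. Such a map is therefore a weak homotopy equivalence. The restriction of a product projection to an open subset is a Serre microfibration.

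**Lemma 3.11.** *Let $Q=(Q_0,\dots,Q_q)$ consist of polynomials of degree at most two. Suppose that, for every nonzero $\mu\geqq0$, all critical values of $\mu^TQ$ are negative. Then $\{x:Q(x)<0\}$ is nonempty and connected.*

*Proof.* Each set $\{\mu^TQ<0\}$ is contractible. If $\mu^TQ$ has a critical point, the set is star-shaped about that point. If not, $\mu^TQ$ is affine with a constant nonzero slope in some direction, and the set is the open region on one side of a graph.

Put $U_i=\{Q_i<0\}$. For a nonempty index set $I$, let $\Delta_I$ be the unit simplex supported on $I$, and consider

$$\{(\mu,x)\in\Delta_I\times\mathbb R^n:\mu^TQ(x)<0\}.$$

Its projection onto $\Delta_I$ has contractible fibers. Its projection onto $\bigcup_{i\in I}U_i$ has nonempty convex fibers. Both are weak homotopy equivalences, so every such union is acyclic.

If two open sets and their union are acyclic, the Mayer–Vietoris sequence shows that their intersection is acyclic. Hence all unions of the sets $U_i\cap U_q$, $i<q$, are acyclic. By induction, $\bigcap_iU_i$ is acyclic, and in particular nonempty and connected. $\square$

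**Theorem 3.12** (Strong duality for nonconvex quadratic data). *Let the cones be polyhedral, let all components of $f$ and $g$ have degree at most two, and let $S\ne\emptyset$. Then, for every $\lambda\in\Lambda$,*

$$D(\lambda)\ge P^-(\lambda):=\lim_{\varepsilon\downarrow0}\ \inf\{\lambda^Tf(x):G_j(x)\le\varepsilon,\ j=1,\dots,q\}.$$

*In particular, if $P^-(\lambda)=P(\lambda)$ and* (W) *holds, then $D(\lambda)=P(\lambda)$.*

*Proof.* Let $c>D(\lambda)$ be real, put $F=\lambda^Tf-c$, and fix $x_0\in S$. We must show that $P^-(\lambda)\le c$, so we may assume that $F(x_0)>0$.

For $M\ge0$ and $\varepsilon>0$, consider

$$Q_0=F-M,\qquad Q_j=G_j+\varepsilon(F-M),\quad j=1,\dots,q .$$

Every nontrivial nonnegative combination of these functions is a positive multiple of some $F-M+\mu^TG$ with $\mu\geqq0$. By (2.1), its critical values are negative. So $U(M)=\{x:Q(x)<0\}$ is nonempty and connected, by Lemma 3.11.

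Take $M=F(x_0)+1$. The set $U(M)$ contains $x_0$, where $F>0$. It also contains $U(0)$, on which $F<0$. Hence it contains a point $x$ with $F(x)=0$. At this point $\lambda^Tf(x)=c$ and $G_j(x)<\varepsilon M$ for all $j$. Letting $\varepsilon\to0$ completes the proof. $\square$

**Remark 3.13.** For quadratic data, (ND) has the same weighted values as the first order Wolfe dual, so Theorem 3.12 applies to that dual too.

The contractibility used in Lemma 3.11 fails in higher degree. The polynomial

$$h(x)=1+x_3+x_1x_3^3+x_2x_3^4$$

has no Newton pair. For $x_3\ne0$, the Newton equations require both $p_3=-x_3/3$ and $p_3=-x_3/4$. For $x_3=0$, the Hessian vanishes and the gradient does not. Nevertheless, $\{h<0\}$ is disconnected.

## 4 Conclusion

We have examined how much of the duality theory of the Mangasarian type second order dual follows from weighted weak duality.

(i) For feasible problems with convex $C^2$ data and polyhedral cones, the weighted dual value is at least the weighted primal value. Weighted weak duality therefore excludes a gap. If the dual is feasible, it also gives efficient solutions and a dual description of the upper image. Polyhedrality cannot be dropped.

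(ii) For unconstrained problems with definable $C^2$ objectives, the inequality and the existence statement hold without convexity.

(iii) For feasible problems with nonconvex quadratic data and polyhedral cones, the dual value is at least the limiting value of the relaxed primal problems.

Two questions remain open. We do not know whether Theorem 3.5 holds for all constrained problems with nonconvex polynomial data. We also do not know whether it extends to the other three models of [16], which carry an additional constraint of Mond–Weir type.
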